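\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Gaussian waves with an envelope and the time delay\\
in site-disordered cavities with time-reversal symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a cavity of $N$ sites with an arbitrary real symmetric hopping matrix and independent site energies with a fixed, bounded, lower semicontinuous density. We work at the energy scale $1/N$ and average the Fermi energy over a window much larger than $1/N$. No assumption is made on geometry, ergodicity or level statistics. We prove that, in every limit $N\to\infty$, the amplitudes $\sqrt N\psi_j$ at a random site are jointly Gaussian given an envelope, which may vanish. For matched leads at random sites with nonzero local density of states, we prove Wigner's invariance of the scattering matrix under phase shifts. The Wigner time of one such lead is distributed as the random-matrix time multiplied by an independent factor. For $M$ such leads in one grain (a macroscopic part of the cavity with no internal envelope structure), the scattering matrix is circular and the same factorization holds for the proper delay times, with a matrix factor.
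\end{abstract}
\maketitle

The time that a wave spends in a scatterer is measured by the matrix $Q=-i\cS^\dagger\partial\cS/\partial E$ of Wigner and Smith \cite{WS}. For a chaotic cavity, its one-channel distribution was found in Refs.~\cite{GMB,FS}. Brouwer, Frahm and Beenakker \cite{BFB} then solved the case of $M$ channels. With time-reversal symmetry and ideal leads, the proper delay times are the eigenvalues of
\begin{equation}
\frac{2\pi}{\Delta}\,W^{-1},\qquad P(W)\propto(\det W)^{M/2}e^{-\Tr W/2},
\label{BFB}
\end{equation}
where $W$ is a real positive $M\times M$ matrix and $\Delta$ is the mean level spacing. Two properties of the random-matrix model lie behind this law. The eigenfunction amplitudes are Gaussian \cite{PT}, and the ensemble of functions $\cS(E)$ is invariant under constant unitary transformations, as postulated by Wigner \cite{Wigner} (see also Ref.~\cite{NV}).

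Abbout \cite{Abbout} showed that a circular $\cS$ is not enough to produce Eq.~(\ref{BFB}). In his minimal chaotic cavities, whose Hamiltonian is an $M\times M$ Lorentzian matrix \cite{Brouwer}, $Q$ is a function of $\cS$ and the delay times are bounded. This raises the question of which delay-time laws can occur in a large disordered cavity, and of how much of Eq.~(\ref{BFB}) is common to all of them.

The nonlinear $\sigma$ model suggests an answer. It describes an eigenfunction as a Gaussian wave times a fluctuating envelope \cite{Mirlin}. It also relates the Wigner time to eigenfunction intensities \cite{OF} and predicts a symmetry of the local density of states \cite{MFME}. Its derivation, however, needs weak disorder or many orbitals per site. The proofs of Gaussian amplitudes known to us concern specific ensembles, such as Wigner matrices \cite{BY} and tree-like random graphs \cite{BS,DM}. The recent universality theorems for Anderson models \cite{And1,And2} likewise treat particular geometries at weak disorder.

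Here we prove the Gaussian-times-envelope form, Wigner's phase invariance and the resulting delay-time law for \emph{every} real hopping matrix, at any fixed disorder strength.

\textbf{The model and its eigenfunctions}:
Let
\begin{equation}
H=H^0+\mathrm{diag}(V_x)_{x=1}^N .
\end{equation}
The matrix $H^0$ is real symmetric and independent of $V$, and is otherwise arbitrary. The $V_x$ are independent, with a fixed density $p$ that is bounded and lower semicontinuous. Box, Gaussian and Lorentzian disorder are all allowed. We write $E_j$ for the eigenvalues and $\psi_j$ for real normalized eigenfunctions, taken with independent random signs.

\begin{theorem}\label{T1}
For every $\varepsilon>0$ there is $R=R(p,\varepsilon)$ such that the following holds for all $N\ge R$, all $H^0$ and all bounded intervals $I$ with $|I|\ge R/N$. Call $E_j$ exceptional if the distribution $N^{-1}\sum_x\delta_{\sqrt N\psi_j(x)}$ is at L\'evy distance more than $\varepsilon$ from every mixture of centered Gaussians (variance zero allowed), or if $N\sum_x\psi_j(x)^4<3-\varepsilon$. Then the expected number of exceptional $E_j\in I$ is at most $\varepsilon N|I|$.
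\end{theorem}

Thus, apart from these exceptions, no choice of hopping makes the eigenfunctions flatter than those of a random matrix.

To describe several eigenfunctions at once, take any sequence $H^0_N$. Draw the Fermi energy $E$ uniformly from an interval $I_N$ with $N|I_N|\to\infty$, and draw sites $x_0,x_1,\dots$ independently and uniformly. Put $V_a=V_{x_a}$ and
\begin{equation}
\lambda_j=N(E_j-E),\qquad \varphi_j(a)=\sqrt N\psi_j(x_a),\qquad
K_{ab}(z)=\Big(H-E-\frac zN\Big)^{-1}(x_a,x_b)=\sum_j\frac{\varphi_j(a)\varphi_j(b)}{\lambda_j-z},
\label{defs}
\end{equation}
with the levels ordered so that $\lambda_0<0\le\lambda_1$. These data are tight. A \emph{local limit} is any limit in distribution along a subsequence.

Appendix~\ref{A} establishes the basic properties of local limits. The numbers
\begin{equation}
m_a=\lim_{\eta\to\infty}K_{aa}(i\eta),\qquad y_a=\im m_a
\end{equation}
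exist, and $y_a/\pi$ is the smooth local density of states. We call the site \emph{active} if $y_a>0$, and then put $\gamma_j(a)=\varphi_j(a)/\sqrt{y_a}$. At an inactive site all amplitudes vanish. The local environment of a site is recorded by $q_a=(V_a,m_a)$. Given the levels and a random probability measure $\mu$, the site data $\omega_a=(\varphi(a),q_a)$ are independent with law $\mu$. So $\mu$ is the distribution over the sites of one sample, and $\gamma_j$, $q$, $y$ are functions of $\omega$.

Let $\nu=y\mu$ and let $\cH\subset L^2(\nu)$ be the closed span of the $\gamma_j$. The bounded functions $c$ with $c\cH\subset\cH$ form an algebra closed under bounded pointwise limits. They are therefore the bounded measurable functions of a $\sigma$-field $\cZ$ on the active sites. Such a function modulates a wave without taking it out of the span of the nearby levels, so $\cZ$ plays the role of the macroscopic position in the cavity. We call its atoms \emph{grains}.

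\begin{theorem}\label{T2}
In every local limit, the following holds for almost every $\mu$. On the active sites, conditionally on $\cZ$ and $q$, the $\gamma_j$ are jointly centered Gaussian. Their covariance matrix (the envelope) is $\cZ$-measurable.
\end{theorem}

Three comments are in order.

First, the theorem does not say that active sites exist. For localized states the limit amplitudes are zero and there is nothing to prove. An example in which all sites are active is a standard Lorentzian $H^0$, with $I_N$ fixed. By the M\"obius covariance of that ensemble \cite{Hua,Brouwer}, $(H-E)^{-1}=\re d+(\im d)^{1/2}\mathsf L(\im d)^{1/2}$, where $d=(V-E-i)^{-1}$ and $\mathsf L$ is again standard Lorentzian. Its $2\times2$ corners are Lorentzian too, so $K_{01}(0)\ne0$ almost surely in the limit.

Second, time-reversal symmetry is needed. Take $H^0=i(1+U)(1-U)^{-1}$, where $U$ is a cyclic shift multiplied by a generic phase. With $\psi=(1-U)w$, the eigenvalue equation becomes $(V-E+i)w=(V-E-i)Uw$. Hence $|w|$ is constant and $|\psi(x)|^2\propto1/(1+(V_x-E)^2)$. For box disorder, $N|\psi|^2$ is bounded, so the amplitudes are not a Gaussian mixture.

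Third, the mechanism is simple. Apply a nonlinear function to a wave, project the result on the levels near $E$, and evaluate it at a site. The projection can be made with the retarded or with the advanced Green function, and the two results agree whatever the energy of that site is. Their derivatives in this energy must then agree as well. Because $m\neq\bar m$, this is a nontrivial identity, and it has the form of Stein's characterization of the Gaussian law \cite{Stein}. Appendix~\ref{B} derives the identity and Appendix~\ref{C} solves it. Variations of the impurity potential were used earlier, in a different way, in Ref.~\cite{CLS}.

\textbf{Wigner's invariance and the delay times}:
Attach a one-channel lead to each of $M$ active sites. We match the lead at $a$ to the cavity by giving it the self-energy $-1/\bar m_a$. Up to constant phases, the scattering matrix is then
\begin{equation}
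\cS(z)=\frac{1+i\cK(z)}{1-i\cK(z)},\qquad
\cK_{ab}=\frac{K_{ab}-\delta_{ab}\re m_a}{\sqrt{y_ay_b}} .
\label{S}
\end{equation}
The matching makes $\cS(i\eta)\to0$ as $\eta\to\infty$, so there is no direct reflection. We put $Q=-i\cS^\dagger(0)\cS'(0)$, which measures time in units of $N\hbar$.

\begin{theorem}\label{T3}
In every local limit, condition on all the $q_a$ and on which sampled sites share a grain. For any $M$ active sites, the law of the function $\cS(\cdot)$ is invariant under $\cS\to U\cS U^T$ for every diagonal unitary $U$. If the $M$ sites lie in one grain, it is invariant for every unitary $U$.
\end{theorem}

\begin{theorem}\label{T4}
In every local limit, condition on one of the following events, assumed to have positive probability:
(a) $M=1$ and the site is active;
(b) $M\ge2$ and the $M$ sites lie in one grain.
Then $\cS(0)$ belongs to the circular orthogonal ensemble and is independent of the proper delay times. These are distributed as the eigenvalues of
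\begin{equation}
\zeta\,W^{-1},
\label{law}
\end{equation}
where $W$ has the density in Eq.~(\ref{BFB}) and $\zeta\ge0$ is a real symmetric random matrix independent of $W$.
\end{theorem}

The random-matrix law is the case $\zeta=2\pi/\Delta$. In general, everything that depends on the cavity is contained in $\zeta$. For one lead, Eq.~(\ref{zeta}) gives its law in terms of the envelope.

For $M=1$, $W$ is a $\chi^2$ variable with three degrees of freedom, and $\EE W^{-1}=1$. Jensen's inequality and the small values of $W$ give, for the Wigner time $\tau$,
\begin{equation}
\EE f(\tau/\EE\tau)\ge\EE f(1/W)\quad\text{for all convex }f,
\qquad \PP(\tau>t)\ge c\,t^{-3/2}\quad(t\ge1),
\end{equation}
with some $c>0$. Among these cavities, the random-matrix delay time therefore fluctuates the least. The variance is always infinite, and the bounded arcsine law of the minimal cavity cannot occur.

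Theorem~\ref{T3} also gives the symmetry predicted in Ref.~\cite{MFME}. At an active site, and for any $\eta>0$, the normalized local density of states is $\varrho=\im\cK_{00}(i\eta)=(1-|\cS|^2)/|1+\cS|^2$. This is the Poisson kernel of the disc at $\cS=\cS(i\eta)$. The angular averages of its powers $s$ and $1-s$ are equal, so
\begin{equation}
\EE\varrho^{\,s}=\EE\varrho^{\,1-s}\qquad\text{for all real }s,
\end{equation}
where both sides may be infinite.

To conclude, site disorder and time-reversal symmetry alone force conditionally Gaussian amplitudes and phase invariance. The geometry of the cavity enters the delay times of Theorem~\ref{T4} only through the factor $\zeta$. We have not determined which envelopes can occur, nor for which lattices there are active sites. All our results use the average over the Fermi energy.

\appendix

\section{Local limits}\label{A}

Put $C=\|p\|_\infty$, and let $n(J)$ be the number of $\lambda_j$ in an interval $J$. Spectral averaging and Minami's estimate hold for every $H^0$ (Ref.~\cite{CGK}, Eqs.~(2.2) and (1.4)). For $f\ge0$ they give
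\begin{equation}
\EE\sum_jf(\lambda_j)\le C\!\int\! f,\qquad
\EE\sum_jf(\lambda_j)\varphi_j(a)^2\le C\!\int\! f,\qquad
\EE\,n(J)(n(J)-1)\le C^2|J|^2 .
\label{weg}
\end{equation}
Also, $1/K_{aa}(i)-V_a$ does not depend on $V_a$, so $\PP(|K_{aa}(i)|>t)\le2C/t$. Hence the levels marked by their amplitudes, the $V_a$ and the $K_{aa}(i)$ are jointly tight. The bounds (\ref{weg}) pass to any limit. In particular, the limit levels are simple and none is at $0$.

For $a\ne b$, orthonormality gives
\begin{equation}
\EE\Big|\sum_{|\lambda_j|\ge R}\frac{\varphi_j(a)\varphi_j(b)}{\lambda_j-i\eta}\Big|^2
\le C\int_{|\lambda|\ge R}\frac{d\lambda}{\lambda^2+\eta^2}.
\label{off}
\end{equation}
By (\ref{weg}), the series for $K_{ab}(z)-K_{ab}(i)$ and for $\im K_{aa}(i)$ have tails of mean size $O(1/R)$. So $K$ converges as well, locally uniformly away from the levels. In the limit, the series (\ref{defs}) remains valid for $a\neq b$. For $a=b$ it remains valid for differences $K_{aa}(z)-K_{aa}(z')$ and for $\im K_{aa}(z)$. By (\ref{off}) with $R=0$, we have $K_{ab}(i2^k)\to0$ almost surely for $a\ne b$.

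\emph{Stationarity.} Shifting $E$ by $t/N$ changes its law by $o(1)$ in total variation. The limit is therefore invariant under $\lambda_j\to\lambda_j-t$, $K(z)\to K(z+t)$.

As in Ref.~\cite{AW}, consider the bounded analytic function $s=(K_{aa}-i)/(K_{aa}+i)$. The value $s(i\eta)$ is a Poisson average of the stationary process $s(t+i)$. By the ergodic theorem, it tends almost surely to the conditional mean of $s(i)$ given the shift-invariant events. On the invariant event $\varphi(a)\ne0$ we have $|s(i)|<1$, so $m_a$ exists and $y_a>0$. On its complement, $K_{aa}$ is a real constant. In both cases $m_a$ is shift invariant. For active sites,
\begin{equation}
\cK_{ab}(z)=i\delta_{ab}+\lim_{k\to\infty}\sum_j\gamma_j(a)\gamma_j(b)\Big[\frac1{\lambda_j-z}-\frac1{\lambda_j-i2^k}\Big].
\label{Kgamma}
\end{equation}
The stationary measure $\sum_j\varphi_j(a)^2\delta_{\lambda_j}$ has finite intensity, and its Poisson integral is $\im K_{aa}/\pi$. Its mass per unit length on $[0,t]$ and on $[-t,0]$ thus tends to $y_a/\pi$ in $L^1$. Hence $\EE y_a\le\pi C$, and summation by parts gives
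\begin{equation}
\EE\int|r_L-1|\,d\nu\to0,\qquad
r_L=\sum_{1\le|\lambda_l|\le L}v_l^2,\qquad
v_l=\Big(\frac{\pi}{2|\lambda_l|\ln L}\Big)^{1/2}\gamma_l ,
\label{rL}
\end{equation}
as $L\to\infty$.

\emph{Exchangeability.} The measure $\mu$ is given by de Finetti's theorem. Along the subsequence, the empirical distribution over all sites of finitely many amplitudes converges jointly to the corresponding marginal of $\mu$ \cite{Kall}. By orthonormality and Fatou's lemma,
\[
\Phi:\ell^2\to L^2(\nu),\qquad \Phi w=\sum_jw_j\gamma_j,
\]
is a contraction. It need not be an isometry, since part of an eigenfunction may sit on $o(N)$ sites. Put $A=\Phi\Phi^*$. Then $0\le A\le1$, and the closure of its range is $\cH$.

Let $\cG$ be generated by the levels and by $\omega_1,\omega_2,\dots$. It determines $\mu$, and given $\cG$ the site $\omega_0$ has law $\mu$. Functions of $\lambda$ act on $\ell^2$ as diagonal matrices. With $R_z=(\lambda-z)^{-1}$, define
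\[
k^b_z=\Phi R_z\varphi(b),\qquad \im z>0 .
\]
Its value at another active site $\omega_c$ is $K_{cb}(z)/\sqrt{y_c}$. As $z\to\lambda_j$, $(\lambda_j-z)k^b_z\to\varphi_j(b)\gamma_j$. Unless $\gamma_j=0$, some $b\ge1$ has $\varphi_j(b)\ne0$. So the real and imaginary parts of the $k_z^b$, with $b\ge1$ and $z$ rational, span a dense subspace of $\cH$.

\emph{Resampling.} The poles and residues of $K$ determine the levels with $\gamma_j\ne0$, and their amplitudes up to sign. Thus $\mathbf k=(K,V)$ determines $\cS$, the $q_a$ and the grains. Integrals over $\mu$ are limits of averages over the sampled sites.

Let $\sigma_D$ be the flow that adds $D$ to $V_0$:
\begin{equation}
K_{ab}\to K_{ab}-\frac{DK_{a0}K_{0b}}{1+DK_{00}},\qquad
k^b_z\to k^b_z-\frac{DK_{0b}(z)}{1+DK_{00}(z)}\,k^0_z .
\label{flow}
\end{equation}
Let $\hat V_0$ be an independent variable with density $p$, and put $\hat{\mathbf k}=\sigma_{\hat V_0-V_0}\mathbf k$. Then
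\begin{equation}
(\mathbf k,\hat{\mathbf k})\ \text{ and }\ (\hat{\mathbf k},\mathbf k)\ \text{ have the same law}.
\label{exch}
\end{equation}
Indeed, resampling one site energy gives an exchangeable pair at finite $N$. Coincidences among finitely many $x_a$ have vanishing probability, and the denominator in (\ref{flow}) is almost surely nonzero in the limit.

If site $0$ is active, it stays active under the flow. Since $K_{a0}(i2^k)\to0$, the flow does not change $q_a$ for $a\ne0$. Viewed on the other sites, it therefore leaves $\nu$ unchanged. By (\ref{flow}) it also leaves $\cH$, and hence $\cZ$, unchanged.

\section{Variation of one site energy}\label{B}

We prove that, almost surely, there is a contraction $T$ of $L^2(\nu)$ such that
\begin{equation}
A(Fe^{iu})=iu\,T(Fe^{iu})
\label{stein}
\end{equation}
for all $u\in\cH$ and all bounded functions $F$ of $q$.

\emph{Construction of $T$.} Define
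\[
\alpha_L(\lambda)=\frac1{\ln L}\int_1^L\frac{\lambda\,d\eta}{\lambda^2+\eta^2},\qquad
\beta_L(\lambda)=\frac{\mathbf 1_{1\le|\lambda|\le L}}{\lambda},\qquad
T_Lg=\sum_l\beta_L(\lambda_l)\,\gamma_l\;\Phi\alpha_L\Phi^*(g\gamma_l).
\]
We have $|\alpha_L|\le\min(\pi/2,L/|\lambda|)/\ln L$. For bounded $g$ and $g'$, the Cauchy--Schwarz inequality gives
\begin{equation}
\int|g'\,T_Lg|\,d\nu\le\Big(\int g'^2r_L\,d\nu\Big)^{1/2}\Big(\int g^2r_L\,d\nu\Big)^{1/2}.
\label{CS}
\end{equation}
By (\ref{rL}), the variables $y_0T_Lg(\omega_0)$ are uniformly integrable along any sequence $L\to\infty$.

Consider the countable family of rational combinations of functions $F\cos u$ and $F\sin u$. Here $F$ runs through a countable set of bounded functions of $q$ that is dense in $L^2$ of every finite measure, and
\begin{equation}
u=\sum_i\re\big(c_i\,k^{b_i}_{z_i}\big)
\label{probe}
\end{equation}
is a finite sum with $b_i\ge1$ and rational complex $c_i,z_i$. This family is $\cG$-measurable and dense in $L^2(\nu)$. Choose a sequence $L\to\infty$ along which, for each $g$ in the family, $y_0T_Lg(\omega_0)$ converges weakly in $L^1(\PP)$. Call the limit $y_0Tg(\omega_0)$.

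For an event $B\in\cG$ and a bounded random $g'$, Eqs.~(\ref{CS}) and (\ref{rL}) imply
\[
\EE\,\mathbf 1_B\!\int g'\,Tg\,d\nu\le\tfrac12\EE\,\mathbf 1_B\!\int(g'^2+g^2)\,d\nu .
\]
Take $g'=Tg\,\mathbf 1_{|Tg|\le t}$ and let $t\to\infty$. This shows $\|Tg\|\le\|g\|$ almost surely, so $T$ extends to a contraction.

\emph{A quantity that tends to zero.} Let $h=Ff(u)$ and $g=Ff'(u)$, with $f=\cos$ or $\sin$ and with $F,u$ as above. Put
\[
w_\eta=-i\eta\int k^0_{i\eta}\,h\,d\nu=\sqrt{y_0}\,\Big(\Phi\frac{-i\eta}{\lambda-i\eta}\Phi^*h\Big)(\omega_0),
\qquad X_L=\frac1{\ln L}\int_1^L\im w_\eta\,\frac{d\eta}\eta .
\]
The multiplier $-i\eta/(\lambda-i\eta)$ is bounded by $1$ and tends to $1$. Thus $w_\eta\to\sqrt{y_0}\,Ah(\omega_0)$ in $L^2(\PP)$. This limit is real, so $X_L\to0$ in $L^2(\PP)$.

\emph{Its derivative.} Let $\mathcal E_n$ be the event that site $0$ is active and that, along the whole orbit $\{\sigma_D\mathbf k\}$, the quantities $\sup_{\eta\ge1}|K_{00}(i\eta)|$ and $|K_{0b_i}(z_i)|$ are at most $n$. This event is invariant under the flow. Since $|1+DK_{00}|\ge\im K_{00}/|K_{00}|$, the events $\mathcal E_n$ increase to the event that site $0$ is active.

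On $\mathcal E_n$, $X_L$ is a $C^1$ function along the flow. Write $\partial$ for the derivative at $D=0$. By (\ref{flow}), $\partial k^b_z=-K_{0b}(z)k_z^0$, and so
\begin{equation}
\partial X_L=-\frac1{\ln L}\int_1^L\im\big[K_{00}(i\eta)w_\eta\big]\frac{d\eta}{\eta}
+\sum_i\re\Big[c_iK_{0b_i}(z_i)\int\big(\Phi\alpha_L\varphi(0)\big)\,g\,k^0_{z_i}\,d\nu\Big].
\label{dX}
\end{equation}
The first term tends to $-y_0^{3/2}Ah(\omega_0)$ in $L^1(\mathcal E_n)$.

In the second term we replace $k_z^0=\Phi R_z\varphi(0)$ by $\Phi\beta_L\varphi(0)$. The error in the integral has two parts.
\begin{itemize}
\item For $|\lambda_l|\le L$ we have $|R_z-\beta_L|\le C_z/(1+\lambda_l^2)$. This coefficient multiplies $y_0\gamma_l(\omega_0)\,\Phi\alpha_L\Phi^*(g\gamma_l)(\omega_0)$, whose modulus has mean at most $\|\alpha_L\|_\infty\|g\|_\infty$ given $\cG$. By (\ref{weg}), the sum over these $l$ is $O(1/\ln L)$ in $L^1$.
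\item The levels $|\lambda_l|>L$ contribute at most $\|g\|_\infty\,|\alpha_L\varphi(0)|\,|\mathbf 1_{|\lambda|>L}R_z\varphi(0)|$. By (\ref{weg}), the mean squares of the last two factors are $O(L/\ln^2L)$ and $O(1/L)$. This part is also $O(1/\ln L)$ in $L^1$.
\end{itemize}
After the replacement, the integral equals the real number $y_0T_Lg(\omega_0)$. Moreover $\sum_i\re[c_iK_{0b_i}(z_i)]=\sqrt{y_0}\,u(\omega_0)$, which is bounded on $\mathcal E_n$. Therefore
\[
\partial X_L\to Y:=y_0^{3/2}\,(u\,Tg-Ah)(\omega_0)\qquad\text{weakly in }L^1(\mathcal E_n).
\]

\emph{The limit vanishes.} By (\ref{exch}), the map $(\mathbf k,v)\mapsto\mathbf k^v=\sigma_{v-V_0}\mathbf k$ sends $\PP\otimes p(v)dv$ to $\PP$. Let $G(\mathbf k)$ be bounded and supported on $\mathcal E_n$. Let $\theta$ be smooth with compact support in the open set $\{p>0\}$. By lower semicontinuity, $\theta/p$ and $\theta'/p$ are bounded. Integration by parts gives
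\[
\EE\,G\int\theta(v)\,\partial X_L(\mathbf k^v)\,dv=-\EE\,G\int\theta'(v)\,X_L(\mathbf k^v)\,dv .
\]
The right side tends to $0$, and the left side tends to $\EE\,G\int\theta(v)Y(\mathbf k^v)dv$. Since $G$ and $\theta$ are arbitrary, $Y=0$ almost surely on $\mathcal E_n$.

Letting $n\to\infty$ proves (\ref{stein}) for the countable family. Both sides are continuous from $L^2(\nu)$ to $L^1(\nu)$ in $u$ and in $F$, so the identity holds in general.

\section{Gaussian amplitudes}\label{C}

We fix a realization, and a sequence $L\to\infty$ along which $r_L=\sum_lv_l^2\to1$ in $L^1(\nu)$. All integrals and conditional expectations in this appendix refer to $\nu$.

Trigonometric approximation and truncation extend (\ref{stein}) to
\begin{equation}
A\big(Ff(u_1,\dots,u_d)\big)=\sum_iu_i\,T\big(F\partial_if(u_1,\dots,u_d)\big)
\label{stein2}
\end{equation}
for $u_i\in\cH$ and for $f\in C^1$ with $f$ and $\nabla f$ of at most linear growth. A \emph{test function} is a finite sum of terms $F(q)f(u_1,\dots,u_d)$, with $F$ bounded and with $f$ smooth and bounded together with its derivatives. Test functions are dense in $L^2$. For bounded $g$ put
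\[
B_Lg=\sum_lv_l\,T(gv_l),\qquad C_Lg=\sum_lv_l\,A(gv_l).
\]
Since $T$ and $A$ are contractions, (\ref{CS}) holds with $B_L$ or $C_L$ in place of $T_L$.

\emph{Step 1: $B_Lg\to0$ in $L^1$ for bounded $g$.}
By (\ref{CS}) we may assume that $g$ is a test function. Take $\theta\in C_c^\infty(\mathbb R)$ with $\theta(1)=0$ and $\theta'(1)=1$. Apply (\ref{stein2}), counting the $v_l$ among the variables:
\[
A\big(\theta(r_L)g\big)=\sum_iu_iT\big(\theta(r_L)\partial_ig\big)+2B_L\big(\theta'(r_L)g\big).
\]
Since $r_L\to1$, the left side and the first sum tend to $0$ in $L^1$. By (\ref{CS}), so does $B_L((\theta'(r_L)-1)g)$. This proves the claim.

\emph{Step 2: $T$ is symmetric and nonnegative.}
For a test function $f$, apply (\ref{stein2}) to $fv_l$, multiply by $v_l$ and sum:
\[
C_Lf=r_L\,Tf+\sum_iu_i\,B_L(\partial_if).
\]
The right side tends to $Tf$ in measure. By (\ref{CS}), $C_Lf$ is uniformly integrable, and the convergence extends to every bounded $f$:
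\begin{equation}
Tf=\lim_{L}\sum_lv_l\,A(fv_l)\quad\text{in }L^1 .
\label{Tform}
\end{equation}
Hence $\int g\,Tf=\lim\sum_l\langle gv_l,A(fv_l)\rangle$, so $T=T^*$ and $0\le T\le1$. Then $T^2\le T$, and Step 1 gives, for bounded real $g$,
\begin{equation}
\sum_l\|T(gv_l)\|^2\le\int g\,B_Lg\to0 .
\label{small}
\end{equation}

\emph{Step 3: functions in the range of $T$ may be included in $F$.}
Let $\cZ'$ be the $\sigma$-field generated by the range of $T$. Let $f$ be a real test function, $w_l=A(fv_l)\in\cH$ and $c_L=\sum_lv_lw_l$. Then $c_L\to Tf$ in $L^1$, and $\sum_l\|w_l\|^2$ stays bounded. With $g_L=F(q)e^{iu+ic_L}$, Eq.~(\ref{stein2}) reads
\[
Ag_L=iu\,Tg_L+i\sum_lw_l\,T(g_Lv_l)+i\sum_lv_l\,T(g_Lw_l).
\]
The $g_L$ converge boundedly in measure to $g=Fe^{iu+iTf}$, so $\sum_l\|(g_L-g)v_l\|^2\to0$. By (\ref{small}), the first sum tends to $0$ in $L^1$. The integral of the second sum against a bounded real $g'$ is $\sum_l\langle T(g'v_l),g_Lw_l\rangle$, which tends to $0$ by (\ref{small}).

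So (\ref{stein}) holds with $Fe^{iTf}$ in place of $F$. These functions form a multiplicative class. By the monotone class theorem, (\ref{stein}) and (\ref{stein2}) hold for every bounded $F$ measurable with respect to $\cZ'$ and $q$. In particular, for such $F$,
\begin{equation}
A(Fu)=u\,TF\qquad(u\in\cH).
\label{mult}
\end{equation}

\emph{Step 4: identification of $T$ and $\cZ'$.}
Let $F\in L^\infty(\cZ')$. By (\ref{mult}), multiplication by $TF$ maps $\cH$ into itself with norm at most $\|F\|_\infty$. Iterating, we get $|TF|\le\|F\|_\infty$ wherever some $u\in\cH$ is nonzero, that is, almost everywhere. Thus $TF\in L^\infty(\cZ)$.

Since $T$ is symmetric, $T=T\,\EE_\nu[\,\cdot\,|\cZ']$. The functions $TF$ therefore generate $\cZ'$, and $\cZ'\subset\cZ$.

Put $\kappa=T1$, so that $Au=\kappa u$ on $\cH$. For $u\in\cH$, the function $u'=\mathbf 1_{\kappa\le0}u$ lies in $\cH$ and satisfies $\langle u',Au'\rangle\le0$. As $A$ is nonnegative and injective on $\cH$, $u'=0$. Hence $\kappa>0$ almost everywhere.

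For $c\in L^\infty(\cZ)$ we have $A(cv_l)=\kappa cv_l$, and (\ref{Tform}) gives $Tc=\kappa c$. So $c$ is $\cZ'$-measurable. We conclude that
\begin{equation}
\cZ'=\cZ,\qquad T=\kappa\,\EE_\nu[\,\cdot\,|\cZ].
\label{Tfinal}
\end{equation}

\emph{Proof of Theorem~\ref{T2}.}
Apply (\ref{stein}) to $tu$ and take the scalar product with $u$. Using $Au=\kappa u$ and (\ref{Tfinal}), we obtain
\[
\int\kappa F\,ue^{itu}\,d\nu=it\int\kappa F\,\EE_\nu[u^2|\cZ]\,e^{itu}\,d\nu
\]
for all bounded $F$ measurable with respect to $\cZ$ and $q$. The conditional characteristic function $\chi(t)=\EE_\nu[e^{itu}|\cZ,q]$ thus solves $\chi'=-t\,\EE_\nu[u^2|\cZ]\,\chi$. Therefore
\[
\EE_\nu[e^{iu}|\cZ,q]=\exp\big(-\tfrac12\EE_\nu[u^2|\cZ]\big)\qquad(u\in\cH).
\]
Since $d\nu/d\mu=y$ is a function of $q$, the conditional law under $\mu$ is the same. \hfill$\square$

\emph{Proof of Theorem~\ref{T1}.}
Suppose that no $R$ works. We then get a sequence of counterexamples with $N\to\infty$ and $N|I_N|\to\infty$. By (\ref{weg}), the levels within $1/N$ of the ends of $I_N$ are negligible. So the mean number of exceptional $\lambda_j\in[0,1]$ is at least $\varepsilon-o(1)$. Its second moment is bounded by (\ref{weg}), so such a level exists with probability bounded away from zero.

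Pass to a local limit. The value distributions of the levels in $[0,1]$ converge jointly to the $\mu$-laws of the $\varphi_j$. By Theorem~\ref{T2}, these are mixtures of centered Gaussians. This excludes the first kind of exception. An exception of the second kind would give a limit with second moment $1$ and fourth moment at most $3-\varepsilon$. No mixture of centered Gaussians has these moments. \hfill$\square$

\section{Wigner's invariance}\label{D}

We prove Theorem~\ref{T3}, working on the event that site $0$ is active.

\emph{The position of a site can be read from its Green function.}
Let $F$ be either a bounded function of $q$, or the indicator of the grain containing a site $b\ge1$ (zero if there is no such grain). We claim that, in probability,
\begin{equation}
\EE_\nu[F|\cZ](\omega_0)=\lim_{\eta\to\infty}\frac{\int|k^0_{i\eta}|^2F\,d\nu}{\int|k^0_{i\eta}|^2\,d\nu}.
\label{pos}
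\end{equation}
Put $B=\Phi^*F\Phi$ and $\xi=R_{i\eta}\varphi(0)$. By (\ref{mult}), $\Phi B=(TF)\Phi$. Hence
\begin{align*}
\eta\,\EE\big|(B-TF(\omega_0))\xi\big|^2
&=\eta\,\EE\big\|\Phi[R_{i\eta},B]\big\|_{\rm HS}^2\\
&\le2\,\EE\sum_j\frac{\eta}{\lambda_j^2+\eta^2}\sum_lB_{jl}^2\min\Big(2,\frac{(\lambda_j-\lambda_l)^2}{\eta^2}\Big).
\end{align*}
The function $F$ is shift invariant. By stationarity, the weight $\eta/(\lambda_j^2+\eta^2)$ can thus be replaced by $\pi\mathbf 1_{[0,1]}(\lambda_j)$. Since $\sum_lB_{jl}^2\le\|F\|_\infty^2$, dominated convergence shows that the bound tends to $0$.

Also $\eta|\xi|^2=\im K_{00}(i\eta)\to y_0$. Therefore
\[
\eta\int|k^0_{i\eta}|^2F\,d\nu=\eta\langle\xi,B\xi\rangle\to y_0\,TF(\omega_0).
\]
Dividing by the case $F=1$ and using (\ref{Tfinal}) proves (\ref{pos}).

The flow (\ref{flow}) multiplies $k^0_{i\eta}$ by a scalar and leaves $F$ and $\nu$ unchanged. So the left side of (\ref{pos}) is almost surely the same for $\mathbf k$ and $\hat{\mathbf k}$. Resampling $V_0$ therefore preserves two objects:
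\begin{itemize}
\item the conditional law $\varpi=\nu(q\in\cdot\,|\cZ)(\omega_0)$;
\item the relation $\mathcal P$ that records which sampled sites share a grain.
\end{itemize}

\emph{Resampling shifts the phase.}
Let $\cS$ refer to a fixed finite set of sites containing $0$, with the inactive ones dropped. Regard $m$, $y$ and $D=\mathrm{diag}(\hat V_0-V_0,0,\dots,0)$ as diagonal matrices. Then
\[
\cS=-y^{-1/2}(K-m)(K-\bar m)^{-1}y^{1/2},\qquad
\hat K-\hat m=(1+mD)^{-1}(K-m)(1+DK)^{-1}.
\]
The second identity also holds with $\bar m$ in place of $m$, and $\hat y=y/|1+mD|^2$. It follows that
\begin{equation}
\hat\cS=\Theta\cS\Theta,\qquad\Theta=\mathrm{diag}(e^{i\vartheta},1,\dots,1),\qquad
\vartheta=-\arg\big(1+(\hat V_0-V_0)m_0\big).
\label{rot}
\end{equation}

\emph{Diagonal $U$.}
Put $\mathbf s=(\cS(\cdot),(q_a)_{a\ge1},\mathcal P)$. Each $c\in L^\infty(\cZ)$ equals $(c\gamma_j)/\gamma_j$ where $\gamma_j\neq0$, and $c\gamma_j\in\cH$. So $\cZ$ is contained in the $\sigma$-field generated by $\gamma$. Together with (\ref{Kgamma}), this shows that $\mathbf s$ and $\varpi$ are functions of $\cG$ and $\gamma(0)$.

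By Theorem~\ref{T2}, $\gamma$ and $q$ are independent given $\cZ$. The law of $q_0$ given $\cG$ and $\gamma(0)$ is therefore $\varpi$ reweighted by $1/y$. Consequently $\mathbf s$ and $q_0$ are independent given $\varpi$.

Let $P_\varpi$ be the law of $\mathbf s$ given $\varpi$. Then $\mathbf s$ has law $P_\varpi$ given $(\varpi,q_0,\hat V_0)$. By (\ref{exch}) and $\hat\varpi=\varpi$, $\hat{\mathbf s}$ has law $P_\varpi$ given $(\varpi,\hat q_0,V_0)$. Since $1/\hat m_0-\hat V_0=1/m_0-V_0$, these two triples determine each other, and they determine $\vartheta$. So $P_\varpi$ is almost surely invariant under (\ref{rot}), the other components of $\mathbf s$ being fixed.

The angle $\vartheta$ is a strictly monotone function of $\hat V_0$, so $\vartheta/\pi$ is almost surely irrational. The angles that preserve $P_\varpi$ form a closed group, hence all angles preserve it. By exchangeability the same holds at every site. This proves the first statement of Theorem~\ref{T3}.

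\emph{One grain.}
Condition on the levels, on $\mu$, on all $q_a$ and on the grain of each site. By Theorem~\ref{T2}, the vectors $\gamma(a)$ of sites in one grain are independent centered Gaussians with a common covariance. By (\ref{Kgamma}), the law of $\cS(\cdot)$ is then invariant under $\cS\to O\cS O^T$ for real orthogonal $O$. This invariance persists when we condition only on the $q_a$ and $\mathcal P$. Every unitary matrix has the form $O_1\Theta O_2$ with $O_1,O_2$ real orthogonal and $\Theta$ diagonal unitary. This proves the second statement. \hfill$\square$

\section{Distribution of the delay times}\label{E}

We prove Theorem~\ref{T4}. In both of its cases, the law of $\cS(\cdot)$ is invariant under all unitary $U$. This action preserves the eigenvalues of $Q$ and is transitive on symmetric unitary matrices. So $\cS(0)$ is circular, conditionally on the proper delay times. It remains to prove (\ref{law}).

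\emph{One lead.}
For real $t$ write $\cS(t)=e^{i\theta(t)}$, so that $\theta'>0$ and $\tau=\theta'(0)$. For $f\ge0$, a change of variables gives
\[
\int_0^{2\pi}d\vartheta\sum_{t\in[0,1]:\,\cS(t)=e^{i\vartheta}}\frac{f(\theta'(t))}{\theta'(t)}=\int_0^1f(\theta'(t))\,dt .
\]
By Theorem~\ref{T3}, the mean of the sum does not depend on $\vartheta$. For $\vartheta=\pi$ the sum runs over the levels with $\gamma_j(0)\ne0$, where $\theta'(\lambda_j)=2/\gamma_j(0)^2$. By stationarity,
\begin{equation}
\EE f(\tau)=\pi\,\EE\sum_{\lambda_j\in[0,1]}\gamma_j(0)^2\,f\big(2/\gamma_j(0)^2\big),
\label{OF}
\end{equation}
with the vanishing amplitudes omitted. This is the relation found within the $\sigma$ model in Ref.~\cite{OF}. With (\ref{weg}) it shows that $\EE\tau<\infty$.

By Theorem~\ref{T2}, $\gamma_j(0)^2=e_jg^2$ in law, where $e_j=\EE_\nu[\gamma_j^2|\cZ](\omega_0)$ and $g$ is an independent standard Gaussian. Weighting the law of $g^2$ by $g^2$ gives the density $\propto w^{1/2}e^{-w/2}$ of $W$. Hence $\tau$ has the law of $\zeta/W$, with $\zeta$ independent of $W$ and
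\begin{equation}
\EE f(\zeta)=\pi\,\EE\sum_{\lambda_j\in[0,1],\ e_j>0}e_j\,f(2/e_j).
\label{zeta}
\end{equation}

\emph{$M$ leads in one grain.}
Add the next $n-M$ sampled sites that lie in the same grain. Theorem~\ref{T3} applies to these $n$ sites, because they are selected by $\mathcal P$. Their scattering matrix is circular, so $\mathsf L=\cK(0)$ has the density $\propto\det(1+\mathsf L^2)^{-(n+1)/2}$ of a minimal chaotic cavity \cite{Brouwer,Abbout}. Put
\[
U=(1+i\mathsf L)(1+\mathsf L^2)^{-1/2},\qquad
Q_n=2(1+\mathsf L^2)^{-1/2}\cK'(0)(1+\mathsf L^2)^{-1/2}.
\]
Then $\cS(0)=UU^T$ and $\cS'(0)=iUQ_nU^T$. The real matrix $Q_n\ge0$ has the proper delay times of the $n$ leads as its eigenvalues.

By invariance, we may replace $U$ in these two formulas by a Haar unitary independent of $Q_n$. A Haar unitary is the product of the matrix $U$ built from a circular $\cS$ and an independent Haar orthogonal matrix. Hence $Q_n$ is orthogonally invariant and independent of $\mathsf L$, as in Ref.~\cite{BFB}.

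The matrix $\cK$ of the first $M$ leads is a corner of that of the $n$ leads. Let $J$ be the inclusion of the first $M$ coordinates, and split $\mathsf L$ into blocks accordingly. Then
\[
Q_M=X^TQ_nX,\qquad X=(1+\mathsf L^2)^{1/2}J(1+\mathsf L_{11}^2)^{-1/2},
\]
\[
X^TX=1+YY^T,\qquad Y=(1+\mathsf L_{11}^2)^{-1/2}\mathsf L_{12}.
\]
Put $G_n=X^TX/n$ and $\zeta_n=nJ^TQ_nJ$. These two matrices are independent. By the polar decomposition of $X$ and the orthogonal invariance of $Q_n$, the matrix $Q_M$ has the law of $G_n^{1/2}\zeta_nG_n^{1/2}$.

The law of $Y$ follows from Hua's integration \cite{Hua}. With $P=1+Y^TY$, the Schur complement formula gives
\[
\det(1+\mathsf L^2)=\det(1+\mathsf L_{11}^2)\,\big|\det(\mathsf L_{22}-Y^T\mathsf L_{11}Y-iP)\big|^2 .
\]
Substitute $\mathsf L_{22}=Y^T\mathsf L_{11}Y+P^{1/2}\mathsf CP^{1/2}$, with Jacobian $(\det P)^{(n-M+1)/2}$, and integrate over $\mathsf C$ and $\mathsf L_{11}$. The density of $Y$ is then proportional to $\det(1+YY^T)^{-(n+M+1)/2}$. For $n\ge2M$, the matrix $Z=(YY^T)^{-1}$ therefore has density proportional to
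\[
(\det Z)^{M/2}\det(1+Z)^{-(n+M+1)/2}.
\]
Thus $nZ\to W$ and $G_n\to W^{-1}$ in distribution.

The law of $Q_M$ does not depend on $n$, and the limit of $G_n$ is invertible, so $\zeta_n$ is tight. Let $\zeta$ be a subsequential limit. Then $Q_M$ has the law of $W^{-1/2}\zeta W^{-1/2}$, with $\zeta$ independent of $W$. This proves (\ref{law}). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{WS} E. P. Wigner, Phys. Rev. \textbf{98}, 145 (1955); F. T. Smith, Phys. Rev. \textbf{118}, 349 (1960).
\bibitem{GMB} V. A. Gopar, P. A. Mello and M. B\"uttiker, Phys. Rev. Lett. \textbf{77}, 3005 (1996).
\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. \textbf{38}, 1918 (1997). For a recent review see Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.
\bibitem{BFB} P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Phys. Rev. Lett. \textbf{78}, 4737 (1997); Waves Random Media \textbf{9}, 91 (1999).
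\bibitem{PT} C. E. Porter and R. G. Thomas, Phys. Rev. \textbf{104}, 483 (1956); M. V. Berry, J. Phys. A \textbf{10}, 2083 (1977).
\bibitem{Wigner} E. P. Wigner, Ann. Math. \textbf{53}, 36 (1951).
\bibitem{NV} J. Najnudel and B. Vir\'ag, \emph{The bead process for beta ensembles}, arXiv:1904.00848.
\bibitem{Abbout} A. Abbout, \emph{Time delay matrix at the spectrum edge and the minimal chaotic cavities}, arXiv:1211.4602.
\bibitem{Brouwer} P. W. Brouwer, Phys. Rev. B \textbf{51}, 16878 (1995).
\bibitem{Mirlin} A. D. Mirlin, Phys. Rep. \textbf{326}, 259 (2000).
\bibitem{OF} A. Ossipov and Y. V. Fyodorov, Phys. Rev. B \textbf{71}, 125133 (2005).
\bibitem{MFME} A. D. Mirlin, Y. V. Fyodorov, A. Mildenberger and F. Evers, Phys. Rev. Lett. \textbf{97}, 046803 (2006), and references therein.
\bibitem{BY} P. Bourgade and H.-T. Yau, Commun. Math. Phys. \textbf{350}, 231 (2017); L. Benigni and P. Lopatto, arXiv:2606.06419.
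\bibitem{BS} \'A. Backhausz and B. Szegedy, Ann. Probab. \textbf{47}, 1677 (2019).
\bibitem{DM} A. Dembo and T. McKenzie, \emph{The Gaussian wave for graphs of finite cone type}, arXiv:2603.04386.
\bibitem{And1} \emph{Delocalization and bulk universality for finite-volume Anderson models at weak disorder}, arXiv:2612.36895.
\bibitem{And2} OpenAI, \emph{Fixed-energy universality for weak Anderson disorder on random regular graphs}, preprint at github.com/openai/math (2026).
\bibitem{Hua} L. K. Hua, \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains} (American Mathematical Society, 1963).
\bibitem{Stein} C. Stein, in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~2, p.~583 (1972).
\bibitem{CLS} J. T. Chalker, I. V. Lerner and R. A. Smith, arXiv:cond-mat/9606054.
\bibitem{CGK} J.-M. Combes, F. Germinet and A. Klein, \emph{Generalized eigenvalue-counting estimates for the Anderson model}, arXiv:0804.3202. See also N. Minami, Commun. Math. Phys. \textbf{177}, 709 (1996).
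\bibitem{AW} M. Aizenman and S. Warzel, \emph{On the ubiquity of the Cauchy distribution in spectral problems}, arXiv:1312.7769.
\bibitem{Kall} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles} (Springer, 2005), Chaps.~1 and 3. We use that conditionally i.i.d.\ sequences converge in distribution if and only if their directing measures do, and that the convergence is then joint.
\end{thebibliography}
\end{document}
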